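# FACTORIZED SPARSE APPROXIMATE INVERSES FROM MATRIX-VECTOR PRODUCTS. NEARLY MATCHING BOUNDS IN TERMS OF KAPORIN'S FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

*Let $A$ be an $n\times n$ symmetric positive-definite matrix that is accessible only through matrix-vector products and whose spectrum lies in a known interval $[1,\kappa]$. Let $G$ be its factorized sparse approximate inverse (FSAI) for a prescribed pattern with at most $s$ entries per row, and let $\mathcal L=n\log\beta(GAG^T)$, where $\beta$ is Kaporin's functional. We give a randomized algorithm that finds, in exact arithmetic, a factor $H$ of the same pattern with $n\log\beta(HAH^T)\le(1+\varepsilon)\mathcal L+\varepsilon$. Up to powers of $\log n$, it uses $s/\varepsilon+(s/\varepsilon)^{2/3}\mathcal L^{1/3}+s\log\log\kappa$ products. For band patterns with $s\ge2$, small $\varepsilon$, and $s/\varepsilon,\mathcal L\le n$, the first two terms are necessary in the worst case, up to a factor $O(\log n)$, for every adaptive randomized algorithm. Bibliography: 27 titles.*

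## 1. Introduction

The subject of this paper is the cost of constructing a factorized sparse approximate inverse (FSAI) preconditioner [20] for a symmetric positive-definite (SPD) matrix $A$ of order $n$ whose entries are unavailable. Among the lower triangular matrices $H$ of a prescribed pattern, the FSAI factor $G$ minimizes Kaporin's functional

$$\beta(HAH^T)=\frac{\operatorname{tr}HAH^T}{n}\,(\det HAH^T)^{-1/n}.$$

The number $\mathcal L=n\log\beta(GAG^T)$ controls the preconditioned conjugate gradient (PCG) method: $\lceil\mathcal L/\log2+\log_2(1/\mathrm{tol})\rceil$ iterations reduce the preconditioned residual by the factor $\mathrm{tol}$ [19]. In statistics, the same factor defines the Vecchia approximation, whose Kullback–Leibler error is $\mathcal L/2$ [18, 23].

Yeremin, Kolotilina, and Nikishin [27] observed that some matrices, such as Schur complements, are too expensive to form. They proposed to compute the rows of $G$ by local iterations and bounded the resulting increase of $\beta$, but left the cost of the construction aside. If $A$ is a black box and the rows are treated separately, each local iteration consumes a product with $A$, whereas $n$ products already determine the whole matrix. Thus, one has to ask to what extent the rows can share their products.

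We answer this question up to logarithmic factors. Suppose that the pattern has at most $s$ entries per row and that bounds $I\preceq A\preceq\kappa I$ are known. In Sec. 3, we construct, with probability at least $0.9$, a factor $H$ of the same pattern such that

$$n\log\beta(HAH^T)\le(1+\varepsilon)\mathcal L+\varepsilon, \tag{1.1}$$

using

$$\widetilde O\big(s/\varepsilon+(s/\varepsilon)^{2/3}\mathcal L^{1/3}+s\log\log\kappa\big) \tag{1.2}$$

products. Here and below, $\widetilde O$ hides an absolute constant and a fixed power of $\log n$. No sparsity, decay, or sign property of $A$ is assumed. For fixed $s$ and $\varepsilon$, and apart from logarithms, the construction costs only the cube root of Kaporin's bound for one solve. In Sec. 4, we show that the first two terms in (1.2) are necessary, up to a factor $O(\log n)$, for band patterns with $s\ge2$, small $\varepsilon$, and $s/\varepsilon,\mathcal L\le n$. Throughout, arithmetic is exact, and only products with $A$ are counted.

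The closest earlier result is due to Amsel et al. [2]; see also [21] and, for the diagonal, [4]. They showed that $\Theta(s/\varepsilon)$ products are necessary and sufficient for a near-best sparse approximation of $A$ itself in the Frobenius norm. That guarantee does not yield (1.1), because $A$ can be far from every sparse matrix, and its local submatrices can be arbitrarily ill conditioned, even when $\mathcal L=0$. Schäfer and Owhadi [24] recover sparse Cholesky factors from polylogarithmically many products, but for solution operators of elliptic equations. Jambulapati et al. [16] find preconditioners in certain convex cones at a cost polynomial in the best attainable spectral condition number. Our first stage borrows their idea of combining a homotopy with semidefinite programs. We are not aware of an earlier method that attains (1.1) for general matrices and patterns with $o(n)$ products.

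Lower bounds for adaptive algorithms are usually obtained from Wishart matrices [2, 9] or by reduction to block Krylov methods [10, 13]. The reduction requires far more large eigenvalues than products, and a bound on $\mathcal L$ does not leave room for them. We use a change of measure and a polynomial inequality instead.

## 2. Exact and approximate FSAI preconditioners

We describe the pattern by the sets $S_i$ of positions allowed in the rows, where $i\in S_i\subseteq\{1,\dots,i\}$ and $|S_i|\le s$. Let $R_i$ be the restriction of a vector to $S_i$, and write $X_{[i]}=R_iXR_i^T$. We use $\preceq$ for the semidefinite order, $\|\cdot\|$ for the Euclidean and spectral norms, and set $\|x\|_X^2=x^TXx$ and $x_+=\max\{x,0\}$. The letters $c$ and $C$ denote positive absolute constants. For SPD matrices $W$ and $U$,

$$(W^{-1})_{[i]}\preceq U\iff R_i^TU^{-1}R_i\preceq W, \tag{2.1}$$

because both relations say that $\|U^{-1/2}R_iW^{-1/2}\|\le1$.

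A matrix $H$ is called *admissible* if it has the given pattern and a positive diagonal. The latter condition is only a normalization of signs. Let $h_i\in\mathbb R^{S_i}$ hold the entries of its $i$th row, and put $\widetilde h_i=h_i/h_{ii}$. With $\varphi(\lambda)=\lambda-1-\log\lambda$, define

$$\mathcal D(H)=\sum_j\varphi\big(\lambda_j(HAH^T)\big)=\sum_if_i(h_i)-n-\log\det A,\qquad f_i(u)=\|u\|_{A_{[i]}}^2-2\log u(i).$$

The minimizers $g_i$ of the functions $f_i$ form a matrix $G$ with $(GA)_{ij}=0$ for $j\in S_i\setminus\{i\}$ and $(GAG^T)_{ii}=1$. This is the Jacobi scaled FSAI factor, and $\mathcal D(G)=\mathcal L$. We write

$$\mathcal E(H)=\mathcal D(H)-\mathcal L,\qquad \mathcal L_0=1+\min\{\mathcal L,n\}.$$

The first lemma adapts the identities of [27, Sec. 3] to factors that are not exactly Jacobi scaled.

**Lemma 2.1.** *For every admissible $H$,*

$$\|h_i-g_i\|_{A_{[i]}}^2\le f_i(h_i)-f_i(g_i),\quad i=1,\dots,n, \tag{2.2}$$

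$$\sum_i\log\left(1+\frac{\|\widetilde h_i-\widetilde g_i\|_{A_{[i]}}^2}{\|\widetilde g_i\|_{A_{[i]}}^2}\right)\le n\log\beta(HAH^T)-\mathcal L\le\mathcal E(H). \tag{2.3}$$

*Proof.* The function $f_i(u)-\|u-g_i\|^2_{A_{[i]}}$ is convex and stationary at $g_i$, which gives (2.2). The right inequality in (2.3) follows from $\log x\le x-1$. By the inequality of the arithmetic and geometric means,

$$n\log\beta(HAH^T)\ge\sum_i\log\|\widetilde h_i\|^2_{A_{[i]}}-\log\det A,$$

with equality for $H=G$. It remains to note that $\widetilde h_i-\widetilde g_i$ is $A_{[i]}$-orthogonal to $\widetilde g_i$. □

The matrices $H^TH$ do not, in general, form a convex set, but they lie in the closed convex cone

$$\mathcal K=\Big\{\sum_iR_i^TP_iR_i:\ P_i\succeq0\Big\}.$$

Note that

$$X_{[i]}\preceq X'_{[i]}\ \text{ for all }i\quad\Longrightarrow\quad\operatorname{tr}WX\le\operatorname{tr}WX'\ \text{ for all }W\in\mathcal K. \tag{2.4}$$

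The next lemma is a variant of covariance selection [12]. The matrix it provides is used only in the analysis.

**Lemma 2.2.** *There is an SPD matrix $W_*\in\mathcal K$ such that $(W_*^{-1})_{[i]}\preceq A_{[i]}$ for all $i$ and*

$$\sum_j\big(\lambda_j(W_*A)-2\big)_+\le2\min\{\mathcal L,n\}.$$

*Proof.* Let $W_*$ minimize $\operatorname{tr}WA-\log\det W$ over the SPD matrices in $\mathcal K$. The minimum is attained because the sublevel sets are compact. Differentiation in the directions $R_i^Txx^TR_i$ gives $(A-W_*^{-1})_{[i]}\succeq0$, and differentiation along $W_*$ gives $\operatorname{tr}W_*A=n$. Since $G^TG\in\mathcal K$, we also have $\sum_j\varphi(\lambda_j(W_*A))\le\mathcal L$. Now use $(\lambda-2)_+\le\min\{2\varphi(\lambda),\lambda\}$. □

## 3. Matrix-free construction of FSAI preconditioners

In this section, $0<\varepsilon\le1$, and a number $\kappa\ge16$ with $I\preceq A\preceq\kappa I$ is known. Any known positive spectral bounds can be brought to this form by scaling. Since $n$ products determine $A$, we may assume that $n$ exceeds a large absolute constant, that $\varepsilon\ge1/n$, and that $\log\log\kappa\le n$. Put

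$$q=2\lceil\log_2n\rceil+48,\qquad \tau_a(M)=\sum_j\big(\lambda_j(M^{-1}A)-a\big)_+ .$$

The construction has two stages. The first produces approximations $U_i$ to the local matrices $A_{[i]}$, together with an explicit reference matrix $M$. This matrix is not much larger than $A$ on each $S_i$, and yet it dominates $A$ globally up to an excess of order $\mathcal L_0$. The second stage runs all local iterations simultaneously, with residuals estimated from common random vectors whose covariance is close to $A+M$.

**Lemma 3.1.** *Let $X=TT^T$ be SPD. Let $x_l=Tz_l$, $l=1,\dots,m_0$, where the $z_l$ are independent standard Gaussian vectors and $m_0=\lceil C(s+\log n)\rceil$. With probability at least $1-n^{-3}$, the matrix $\widehat X=\frac2{m_0}\sum_lx_lx_l^T$ satisfies $X_{[i]}\preceq\widehat X_{[i]}\preceq3X_{[i]}$ for all $i$.*

*Proof.* The vectors $X_{[i]}^{-1/2}R_ix_l$ form a standard Gaussian matrix. Its singular values differ from $\sqrt{m_0}$ by at most $\sqrt s+x$, except with probability $2e^{-x^2/2}$ [11, Theorem II.13]. Take $x=4\sqrt{\log n}$ and sum over $i$. □

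We begin by removing the dependence on $\kappa$. The iteration used is an overlapping block version of equilibration [8, 22].

**Lemma 3.2.** *With $O((s+\log n)\log\log\kappa)$ products, one can find, with probability at least $1-1/n$, a matrix $M\succeq A$ such that $M_{[i]}\preceq6n^2A_{[i]}$ for all $i$.*

*Proof.* Suppose that matrices $U_i$ with $A_{[i]}\preceq U_i\preceq\rho A_{[i]}$ are known. Initially, $U_i=\kappa I$ and $\rho=\kappa$. Put $W=\sum_iR_i^TU_i^{-1}R_i$. By (2.1), $W\preceq nA^{-1}$. Hence Lemma 3.1 with $T=AW^{1/2}$ gives

$$A_{[i]}U_i^{-1}A_{[i]}\preceq\widehat X_{[i]}\preceq3nA_{[i]}.$$

The geometric mean $U\#X$, which is the SPD solution $V$ of $VU^{-1}V=X$, is monotone in both arguments [7, Chap. 4]. Therefore,

$$A_{[i]}\preceq U_i\#\widehat X_{[i]}\preceq\sqrt{3n\rho}\,A_{[i]}.$$

Replace $U_i$ by this mean. After $\lceil\log_2\log_2\kappa\rceil$ such steps, $\rho\le6n$. By (2.1), the matrix $M=nW^{-1}$, formed from the final $U_i$, has the required properties. □

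The cube root in (1.2) comes from balancing deflation against polynomial degree, as in [3]. For the deflation we use Nyström preconditioning [14].

**Lemma 3.3.** *Given an SPD matrix $M$ and an integer $m\ge1$, a randomized procedure achieves the following with probability at least $1-n^{-3}$. It defines a matrix $F$ such that*

$$(1+1/n)^{-1}(A+M)^{-1}\preceq FF^T\preceq(A+M)^{-1}. \tag{3.1}$$

*If $\tau_a(M)\le b$, where $1\le a,b\le n^2$, then the set-up and $m$ subsequent multiplications by $F$ or $F^T$ take $\widetilde O(m\sqrt a+m^{2/3}b^{1/3})$ products. The numbers $a$ and $b$ need not be known.*

*Proof.* Let $B=M^{-1/2}AM^{-1/2}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, so that $\lambda_{k+1}\le a+b/k$. For $2\le k<n/2$, let $Q$ be an orthonormal basis of the range of $B^j\Omega$, where $\Omega$ is an $n\times2k$ standard Gaussian matrix and $j$ is odd. By [15, Theorems 9.2 and 10.5],

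$$\|(I-QQ^T)B\|^j\le\|(I-QQ^T)B^j\|,\qquad \mathbb E\|(I-QQ^T)B^j\|_F\le\sqrt{3n}\,\lambda_{k+1}^j .$$

For a suitable $j=O(\log n)$, Markov's inequality gives $\|(I-QQ^T)B\|\le2\lambda_{k+1}$, except with probability $n^{-5}$.

The matrix $B_0=BQ(Q^TBQ)^{-1}Q^TB$ is known after $\widetilde O(k)$ products. For $E=B-B_0$, we have $x^TEx=\min_y\|x-Qy\|_B^2$, whence $0\preceq E\preceq2\lambda_{k+1}I$. If $z$ is a uniformly distributed unit vector, then $\widehat\lambda=2\|E^jz\|^{1/j}$ lies in $[\|E\|,2\|E\|]$, except with probability $n^{-5}$.

Try $k=2,4,8,\dots$ until $k\ge m(2+\widehat\lambda)^{1/2}$. This happens for some $k=O(m\sqrt a+m^{2/3}b^{1/3})$. If $2k$ reaches $n$ first, read $A$ and take $F=(A+M)^{-1/2}$. Otherwise, put $P=I+B_0$ and $T=P^{-1/2}(I+B)P^{-1/2}$. The spectrum of $T$ lies in $[1,2+\widehat\lambda]$.

The function $x^{-1/2}$ is analytic and bounded by $\sqrt2$ in the Bernstein ellipse of this interval that passes through $1/2$. Truncating its Chebyshev series and rescaling, we obtain a polynomial $p$ of degree $O((2+\widehat\lambda)^{1/2}\log n)$ with $(1+1/n)^{-1}\le xp(x)^2\le1$ on the interval. Then $F=M^{-1/2}P^{-1/2}p(T)$ satisfies (3.1), and $m$ multiplications cost $\widetilde O(k)$ products. □

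To improve a reference matrix, we use the potential

$$\Phi(M)=\operatorname{tr}\big[\big((A+M)^{-1}A\big)^q\big]\le n,$$

which is a smoothed count of the directions in which $M$ is too small. Potentials of this type are familiar from spectral sparsification [1].

**Lemma 3.4.** *Let an SPD matrix $M$ and matrices $U_i\succeq A_{[i]}$ be given, and let $F$ satisfy* (3.1). *Using $\widetilde O(s)$ multiplications by $A$, $F$, and $F^T$, one can find, with probability at least $1-n^{-3}$, a matrix $M'\succeq M$ such that*

$$M'_{[i]}\preceq M_{[i]}+U_i\ \text{ for all } i,\qquad\Phi(M')\le\tfrac12\Phi(M)+\tfrac13\mathcal L_0,\qquad\tau_{2q}(M')\le24\Phi(M)+14\mathcal L_0. \tag{3.2}$$

*Proof.* Put $Z=FF^T$ and $Y=A(ZA)^{q-1}$. Since $Y=TT^T$ with $T=(AZ)^{q/2-1}AF$, Lemma 3.1 provides an estimate $\widehat Y$. Solve, to within an additive error $1$ in the objective, the semidefinite program

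$$\operatorname{tr}W\widehat Y\to\min,\qquad W\in\mathcal K,\quad W\succeq R_i^TU_i^{-1}R_i,\quad i=1,\dots,n.$$

Every feasible $W$ is SPD. Set $M'=M+W^{-1}$. The first relation in (3.2) follows from (2.1). The matrix $W_*$ of Lemma 2.2 is feasible, so (2.4) gives

$$\operatorname{tr}WY\le\operatorname{tr}W\widehat Y\le\operatorname{tr}W_*\widehat Y+1\le3\operatorname{tr}W_*Y+1.$$

The rest of the proof does not involve the pattern. We may therefore apply the congruence by $A^{-1/2}$ to $A,M,M',Y$ and the congruence by $A^{1/2}$ to $Z,W,W_*$. Then

$$A=I,\qquad Y=Z^{q-1}\preceq I,\qquad I+M\preceq Z^{-1}\preceq(1+1/n)(I+M).$$

Since $x^{q-1}\le2x^q+2^{1-q}$ for $x\ge0$, we have $\operatorname{tr}Y\le2\Phi(M)+1$. Lemma 2.2 and $0\preceq Y\preceq I$ give $\operatorname{tr}W_*Y\le2\operatorname{tr}Y+2\min\{\mathcal L,n\}$. Consequently,

$$\operatorname{tr}WY\le12\Phi(M)+7\mathcal L_0. \tag{3.3}$$

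Put $V=Z^{1/2}W^{-1}Z^{1/2}$. We use the Lieb–Thirring inequality $\operatorname{tr}(Z^{1/2}XZ^{1/2})^q\le\operatorname{tr}Z^qX^q$ for $X\succeq0$ [6, Sec. IX.2], together with $(1+1/n)^q\le2$ and $(I+V)^{-q}\preceq(qV)^{-1}$. They yield

$$\Phi(M')\le2\operatorname{tr}(Z^{-1}+W^{-1})^{-q}\le2\operatorname{tr}Z^q(I+V)^{-q}\le\frac2q\operatorname{tr}WY .$$

As $q\ge48$, the second relation in (3.2) follows from (3.3).

Finally, $x^{1-q}\ge1-(q-1)(x-1)$ for $x>0$. Applied to $Z^{-1}$, this gives $I\preceq Y+qM+\frac12I$, and so $I\preceq2Y+2qM'$. Hence $\tau_{2q}(M')\le2\operatorname{tr}M'^{-1}Y\le2\operatorname{tr}WY$, and (3.3) completes the proof. □

**Lemma 3.5.** *With $\widetilde O(s+s^{2/3}\mathcal L_0^{1/3})+O((s+\log n)\log\log\kappa)$ products, one can find, with probability at least $1-2/n$, SPD matrices $M$ and $U_1,\dots,U_n$ such that*

$$A_{[i]}\preceq U_i\preceq9A_{[i]},\qquad M_{[i]}\preceq68q^2A_{[i]},\qquad\tau_{1/2}(M)\le\mathcal L_0/2. \tag{3.4}$$

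*Proof.* We maintain a matrix $M$ with

$$M_{[i]}\preceq\gamma A_{[i]}\ \text{ for all }i,\qquad\tau_{2q}(M)\le38\mathcal L_0. \tag{3.5}$$

Lemma 3.2 supplies one with $\gamma=6n^2$. A cycle consists of two steps.

First, put $M^0=M/(16q)$ and $N=A+M^0$. Construct $F$ for $M^0$, and apply Lemma 3.1 with $T=(1+1/n)^{1/2}NF$. This gives matrices $U_i$ with $N_{[i]}\preceq U_i\preceq4N_{[i]}$, whence

$$A_{[i]}\preceq U_i\preceq4\big(1+\gamma/(16q)\big)A_{[i]}. \tag{3.6}$$

Second, starting from $M^0$, apply Lemma 3.4 $q$ times with these $U_i$, constructing a new $F$ each time. After $q-1$ applications, $\Phi\le n2^{1-q}+\frac23\mathcal L_0\le\mathcal L_0$. The last application therefore gives $\tau_{2q}\le38\mathcal L_0$. The local submatrices of the result are at most $(q+1)U_i\preceq2qU_i$. Thus, (3.5) is restored with $\gamma$ replaced by $8q+\gamma/2$.

After $O(\log n)$ cycles, $\gamma\le17q$. Perform the first step once more, and return its matrices $U_i$ and the matrix $4qM$. Then (3.4) follows from (3.5) and (3.6).

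Within a cycle, every matrix to which Lemma 3.3 is applied dominates $M/(16q)$. By (3.5), that lemma applies with $a=32q^2$ and $b=608q\mathcal L_0$. It is invoked $O(\log^2n)$ times with $m=\widetilde O(s)$, which gives the stated cost and probability. □

We turn to the second stage. Plain sampling would commit an error of the same size in every row, and the total loss would be proportional to $n$. To make it proportional to $\mathcal L_0$, we subtract from $A$ an explicit matrix built from the current factor, in the spirit of variance reduction [17]. The obvious choice $(H^TH)^{-1}$ can be much larger than $A$ in some directions, so we truncate it with the help of $M$.

**Lemma 3.6.** *Let $M$ satisfy* (3.4), *and let $H$ be admissible. Let $\Pi$ be the spectral projector of $HMH^T$ for the interval $[1/4,\infty)$, and put $A_H=H^{-1}\Pi H^{-T}$. Then*

$$\operatorname{tr}\big[H(A-A_H)(A+M)^{-1}(A-A_H)H^T\big]\le C\big(\mathcal E(H)+\mathcal L_0\big). \tag{3.7}$$

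*Proof.* Write $\overline A=HAH^T$ and $\overline M=HMH^T$, and let $\lambda_j$ be the eigenvalues of $\overline A$. By (3.4), at most $\mathcal L_0$ eigenvalues of $M^{-1}A$ exceed $1$. Hence $x^T\overline Mx\ge x^T\overline Ax\ge\|x\|^2/4$ on a subspace of codimension at most

$$r=\mathcal L_0+\#\{j:\lambda_j<1/4\},$$

and so $\operatorname{rank}(I-\Pi)\le r$.

Put $P=\overline A+\Pi$ and $K=P^{-1/2}(\overline A-\Pi)P^{-1/2}$. Then $\|K\|\le1$, $P\preceq4(\overline A+\overline M)$, and $P\preceq4I+(\overline A-3I)_+$. Therefore, the left-hand side of (3.7) is at most

$$4\operatorname{tr}PK^2\le16\|K\|_F^2+4\sum_j(\lambda_j-3)_+ .$$

On the range $\mathcal R$ of $\Pi$, the quadratic forms of $\overline A\pm\Pi$ coincide with those of $\overline A\pm I$. Thus, the compression of $K$ to $P^{1/2}\mathcal R$ has the same eigenvalues as the compression of $(\overline A-I)(\overline A+I)^{-1}$ to $(\overline A+I)^{1/2}\mathcal R$. In an adapted orthonormal basis, the remaining rows and columns of $K$ contribute at most $2r$ to $\|K\|_F^2$. It follows that

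$$\|K\|_F^2\le2r+\sum_j\Big(\frac{\lambda_j-1}{\lambda_j+1}\Big)^2 .$$

Each of the functions $(\lambda-3)_+$, $\mathbf 1_{\lambda<1/4}$, and $(\lambda-1)^2/(\lambda+1)^2$ is at most $4(\sqrt\lambda-1)^2$. Moreover, $(\sqrt\lambda-1)^2\le\min\{\varphi(\lambda),\lambda+1\}$, and $\operatorname{tr}\overline A\le2n+2\mathcal E(H)$ by (2.2). Hence

$$\sum_j(\sqrt{\lambda_j}-1)^2\le\min\{\mathcal L+\mathcal E(H),\,3n+2\mathcal E(H)\},$$

and (3.7) follows. □

**Theorem 3.1.** *Let a lower triangular pattern with at most $s$ entries per row and numbers $0<\varepsilon\le1$ and $\kappa\ge16$ be given. There is a randomized algorithm that, for every SPD matrix $A$ with $I\preceq A\preceq\kappa I$, has the following property with probability at least $0.9$. It uses*

$$\widetilde O\big(s/\varepsilon+(s/\varepsilon)^{2/3}\mathcal L_0^{1/3}\big)+O\big((s+\log n)\log\log\kappa\big)$$

*products with $A$ and returns an admissible matrix $H$ such that*

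$$n\log\beta(HAH^T)\le\mathcal D(H)\le\mathcal L+\varepsilon\mathcal L_0 .$$

*In particular,* (1.1) *holds. The algorithm does not need to know $\mathcal L$.*

*Proof.* Compute $M$ and $U_i$ by Lemma 3.5, and construct $F$ for this $M$ by Lemma 3.3. We condition on the success of these steps and put $N=A+M$.

As the initial $h_i$, take the minimizer of $\|u\|_{U_i}^2-2\log u(i)$. Comparison with $u=g_i$ gives $f_i(h_i)\le f_i(g_i)+8$, so initially $\mathcal E(H)\le8n$.

One iteration is as follows. Draw independent standard Gaussian vectors $z_1,\dots,z_m$, and compute $y_l=Fz_l$ and $x_l=Ny_l$. For all $i$, set

$$\widehat b_i=R_i\Big(A_HR_i^Th_i+\frac1m\sum_{l=1}^m\big[H(A-A_H)y_l\big]_i\,x_l\Big),$$

$$h_i^+=\arg\min_{u(i)>0}\big\{2\widehat b_i^Tu+2\|u-h_i\|_{U_i}^2-2\log u(i)\big\}. \tag{3.8}$$

All rows together require $m$ multiplications by $F$ and $m$ further products with $A$.

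We first bound the error $\eta_i=\widehat b_i-A_{[i]}h_i$. With $w_i=(A-A_H)R_i^Th_i$, we have

$$\eta_i=R_i\Big(\frac1m\sum_lx_ly_l^T-I\Big)w_i .$$

By (3.1) and (2.1), the mean of $\eta_i$ has $N_{[i]}^{-1}$-norm at most $n^{-1}\|w_i\|_{N^{-1}}$. The covariances of $x_l$ and $y_l$ are at most $N$ and $N^{-1}$, respectively. Centered jointly Gaussian variables satisfy $\mathbb E\xi^2\zeta^2\le3\,\mathbb E\xi^2\,\mathbb E\zeta^2$. Therefore,

$$\mathbb E\|\eta_i\|^2_{N_{[i]}^{-1}}\le(n^{-2}+3s/m)\|w_i\|_{N^{-1}}^2 .$$

The sum of the numbers $\|w_i\|^2_{N^{-1}}$ is the left-hand side of (3.7), and $N_{[i]}\preceq69q^2U_i$. Thus,

$$\mathbb E\sum_i\|\eta_i\|_{U_i^{-1}}^2\le Cq^2(n^{-2}+s/m)\big(\mathcal E(H)+\mathcal L_0\big). \tag{3.9}$$

Next, up to an additive constant, the function minimized in (3.8) equals

$$f_i(u)+2\eta_i^T(u-h_i)+2\|u-h_i\|_{U_i}^2-\|u-h_i\|^2_{A_{[i]}}.$$

By (3.4), it lies between $f_i(u)-\|\eta_i\|^2_{U_i^{-1}}$ and $f_i(u)+\|\eta_i\|^2_{U_i^{-1}}+27\|u-h_i\|^2_{A_{[i]}}$. Compare $h_i^+$ with $u=h_i+(g_i-h_i)/54$. Convexity of $f_i$ and (2.2) give

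$$f_i(h_i^+)-f_i(g_i)\le\tfrac{107}{108}\big(f_i(h_i)-f_i(g_i)\big)+2\|\eta_i\|^2_{U_i^{-1}} .$$

Sum over $i$ and use (3.9) with $m$ a sufficiently large constant multiple of $q^2s/\varepsilon$. This yields

$$\mathbb E\big[\mathcal E(H^+)\mid H\big]\le\tfrac{109}{110}\,\mathcal E(H)+10^{-4}\varepsilon\mathcal L_0 .$$

After $O(\log n)$ iterations, $\mathbb E\,\mathcal E(H)\le0.02\,\varepsilon\mathcal L_0$. Markov's inequality and (2.3) give the required accuracy. There are $\widetilde O(s/\varepsilon)$ multiplications by $F$ in all, and Lemma 3.3 with $a=1$ and $b=\mathcal L_0$ bounds their cost. □

Consequently, Kaporin's bound for the exact FSAI preconditioner is nearly preserved even when the construction is included in the count.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, with probability at least $0.9$, one can construct $H$ and reduce the $H^TH$-norm of the residual of a system $Ax=f$ by a factor $\mathrm{tol}\in(0,1)$ using a total of at most*

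$$(1+\varepsilon)\frac{\mathcal L}{\log2}+\log_2\frac1{\mathrm{tol}}+\widetilde O\big(s\varepsilon^{-3/2}+s\log\log\kappa\big)$$

*products with $A$.*

*Proof.* Apply Theorem 3.1 with $\varepsilon/2$, and let $K=\beta(HAH^T)^n$. By Kaporin's theorem [19], [27, Theorem 3.3], $k$ PCG steps multiply the residual norm by at most $(K^{1/k}-1)^{k/2}\le2^{-k}K$. If $P$ is the polylogarithmic factor in Theorem 3.1, then Young's inequality gives

$$P(s/\varepsilon)^{2/3}\mathcal L_0^{1/3}\le\varepsilon\mathcal L_0/3+P^{3/2}s\varepsilon^{-3/2}.$$

Adding the costs of the construction and the solve proves the result. □

## 4. A lower bound for arbitrary algorithms

An algorithm may now choose each vector as any measurable function of its random seed and the previous products. We hide a weak signal on the pattern under a random matrix with a slowly decaying spectrum. Apart from the notation of Sec. 2, letters are assigned anew.

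Let $d$ be a sufficiently large integer, let $\ell=\log d$, and let $t\ge1$ be the number of products. Let $k$ be the least even integer with $k\ge C_0t\ell$, where $C_0\ge1$ is fixed in Lemma 4.2, and assume that $k\le d$. Put $p=k(t+t^2/2)$ and

$$\sigma(u)=\frac1{k\ell(1+u^2)},\qquad\sigma_j=\sigma(u_j),\quad\text{where }\int_0^{u_j}k(1+u)\,du=j,\quad j=1,\dots,p .$$

Since $\sigma$ decreases and $u_p=t$, comparison with integrals gives

$$\sum_j\sigma_j\le2,\qquad\sum_j\sigma_j^2\le\frac2{k\ell^2}. \tag{4.1}$$

Let $\Sigma=\operatorname{diag}(\sigma_j)$, and let $X$ be a $d\times p$ standard Gaussian matrix. Let $\Gamma$ be an independent symmetric $d\times d$ matrix with density proportional to $\exp(-d\|\Gamma\|_F^2/4)$. Define

$$A_0=X\Sigma X^T+\Gamma .$$

We have $\mathbb E\|X\|_F^2\le2d^4$ and $\Pr(\|\Gamma\|>3)\le2e^{-d/4}$ [11, Theorem II.11]. Hence the event $\Omega=\{\|X\|\le d^3,\ \|\Gamma\|\le3\}$ has probability at least $0.999$.

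**Lemma 4.1.** *Let $T$ be a strictly upper triangular $t\times t$ matrix with $\|T\|\le d^{10}$, and let $Q$ be a $t\times r$ matrix with orthonormal columns. Put $w=t/r$, $\omega=16e^{2\pi}k^2\ell^2w^3$, and*

$$\Psi(x)=(I-xT)^{-1}Q,\qquad P(x)=\det\big(I+\omega x^2\Psi(x)^T\Psi(x)\big).$$

*Then $\sum_j\log P(\sigma_j)\ge kt-Ct^2\ell$, where $C$ does not depend on $C_0$.*

*Proof.* Since $\det(I-xT)=1$,

$$P(x)=\det\big((I-xT)(I-xT)^T+\omega x^2QQ^T\big).$$

Thus, $P$ is a polynomial of degree at most $2t$, and $1\le P\le d^{Ct}$ on $[0,1]$. It has at most $2t$ intervals of monotonicity, so the total variation of $\log P$ on $[0,1]$ is at most $Ct^2\ell$. The sum in the lemma differs by at most this amount from

$$J=\int_0^tk(1+u)\log P(\sigma(u))\,du .$$

It remains to prove that $J\ge kt$.

Let $\chi(x)=\det Q^T\Psi(x)$. Complete $Q$ to an orthogonal matrix $[Q,Q']$. Jacobi's identity for complementary minors gives $\chi(x)=\det Q'^T(I-xT)Q'$. Hence $\chi$ is a polynomial of degree less than $t$, and $\chi(0)=1$. It follows that $|\chi(\sigma(u))|$ is a product of fewer than $t$ factors $|u^2-z^2|/(1+u^2)$ with $z\in\mathbb C$. For every $z$,

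$$\int_0^w\log|u^2-z^2|\,du=\int_{-w}^w\log|u-z|\,du\ge\int_0^w\log u^2\,du .$$

Since $\int_0^\infty\log(1+u^{-2})\,du=\pi$, we obtain

$$\frac1w\int_0^w\log|\chi(\sigma(u))|^{2/r}\,du\ge-\frac{2\pi t}{rw}=-2\pi. \tag{4.2}$$

The relation $\Psi^T\Psi\succeq\Psi^TQQ^T\Psi$ and Minkowski's determinant inequality give $P(x)\ge(1+\omega x^2|\chi(x)|^{2/r})^r$. Also, $\omega(1+u)\sigma(u)^2\ge2e^{2\pi}$ for $0\le u\le w$. Applying Bernoulli's inequality, then Jensen's inequality for the convex function $\log(1+e^x)$, and finally (4.2), we find

$$J\ge kr\int_0^w\log\big(1+2e^{2\pi}|\chi(\sigma(u))|^{2/r}\big)\,du\ge krw\log3\ge kt.\qquad\square$$

The next lemma says that an algorithm can find only a few directions in which the contribution of $X$ is small.

**Lemma 4.2.** *For a suitable absolute constant $C_0$, the following holds. Let $V=[v_1,\dots,v_t]$ have orthonormal columns, each $v_m$ being a measurable function of $A_0v_1,\dots,A_0v_{m-1}$. Put $Y=X^TV$ and $U=\Sigma Y$. Then, with probability at least $0.99$,*

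$$\operatorname{tr}(I+dU^TU)^{-1}\le C(t^3\ell^3/d)^{1/2}. \tag{4.3}$$

*Proof.* At step $m$, reveal first $y_m=X^Tv_m$ and then $A_0v_m=X\Sigma y_m+\Gamma v_m$. Each observation is a linear function of $(X,\Gamma)$ whose coefficients are determined by the earlier observations. By induction, conditional distributions can therefore be computed as if these coefficients were fixed; cf. [5].

Let $V_-$ and $U_-$ consist of the first $m-1$ columns of $V$ and $U$. The only part of the past that involves $y_m$ is

$$o=(A_0V_-)^Tv_m=U_-^Ty_m+V_-^T\Gamma v_m .$$

For fixed coefficients, $y_m\sim\mathcal N(0,I)$ and $V_-^T\Gamma v_m\sim\mathcal N(0,I/d)$ are independent of each other and of the remaining observations. Hence, given the past, $y_m$ is Gaussian with precision matrix $I+dU_-U_-^T$ and mean $U_-c_m$, where $c_m=(U_-^TU_-+I/d)^{-1}o$. If $\phi$ is the standard Gaussian density on $\mathbb R^p$, the conditional density $\rho_m$ of $y_m$ satisfies

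$$\rho_m(y)\le\det(I+dU_-^TU_-)^{1/2}\,\phi(y-U_-c_m).$$

On $\Omega$, we have $\|Y\|,\|U\|\le d^3$ and $\|c_m\|\le d^8$. Round the entries of $c_m$ to multiples of $d^{-20}$, and place the rounded vectors $c_m'$ above the diagonal in the columns of a strictly upper triangular matrix. On $\Omega$, this matrix has norm at most $d^{10}$ and takes at most $d^{Ct^2}$ values. Moreover,

$$\rho_m(y_m)\le d^{Ct}\phi(y_m-U_-c'_m),\quad m=1,\dots,t. \tag{4.4}$$

Fix one possible value $T$ of the rounded matrix, with columns $c_m'$. Let $\Pr_T$ be the law of $Y$ under which $Y-\Sigma YT$ is a standard Gaussian matrix. Successive conditioning shows that, for every Borel set $\mathcal B$,

$$\mathbb E\Big[\mathbf 1_{\mathcal B}(Y)\prod_m\frac{\phi(y_m-U_-c'_m)}{\rho_m(y_m)}\Big]={\Pr}_T(\mathcal B).$$

Using (4.4) and summing over the values of $T$, we obtain

$$\Pr(\{Y\in\mathcal B\}\cap\Omega)\le d^{Ct^2}\max_T{\Pr}_T(\mathcal B). \tag{4.5}$$

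Under $\Pr_T$, the rows of $Y$ are independent, and the $j$th row is a standard Gaussian row multiplied by $(I-\sigma_jT)^{-1}$. In the notation of Lemma 4.1, the expectation of $\exp(-\omega\|UQ\|_F^2/2)$ is therefore $\prod_jP(\sigma_j)^{-1/2}$. By Markov's inequality,

$${\Pr}_T\big(\|UQ\|_F^2\le kt/(2\omega)\big)\le\exp(-kt/4+Ct^2\ell).$$

For each $r\le t$, take a $d^{-30}$-net of the matrices $Q$; it has at most $d^{Ct^2}$ elements. None of the constants so far depends on $C_0$. If $C_0$ is large, (4.5) and a union bound show that, with probability at least $0.99$, the event $\Omega$ holds and $\|UQ\|_F^2>kt/(2\omega)$ on all the nets. Since $\|U\|\le d^3$ and $kt/(4\omega)\ge d^{-6}$, we then have $\|UQ\|_F^2\ge kt/(4\omega)$ for every $Q$.

Choose for $Q$ the eigenvectors belonging to the $r$ smallest eigenvalues of $U^TU$. The $r$th smallest eigenvalue of $dU^TU$ is then at least

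$$\frac{dkt}{4r\omega}\ge\frac{r^2}{\mu^2},\qquad\mu=C(t^3\ell^3/d)^{1/2}.$$

Finally, $\sum_{r\ge1}(1+r^2/\mu^2)^{-1}\le\pi\mu/2$. □

We now add the signal. Let $2\le s\le d$ and $d^{-1/2}\le a\le s^{-1/2}$. Form $\lfloor d/s\rfloor$ disjoint blocks of $s$ consecutive indices, and let $\mathcal P$ be the set of pairs $(i,j)$, $i>j$, that lie in a common block. Then $|\mathcal P|\ge ds/8$. For $e=(i,j)\in\mathcal P$, let $B_e$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere.

Take independent uniform signs $\xi_e$, independent of $A_0$. Each diagonal block of $a\sum_e\xi_eB_e$ has expected norm at most $Ca\sqrt s$ [26, Sec. 4.4]. Choose $b=C_1a\sqrt s$ so that this norm exceeds $b-2a$ with probability at most $0.01$. Let $\Delta_\xi$ be obtained from $a\sum_e\xi_eB_e$ by replacing every block of norm greater than $b$ by zero.

The following argument is an instance of Assouad's method [25].

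**Lemma 4.3.** *There is an absolute constant $c_1>0$ such that, if $1\le t\le c_1d^{1/3}a^{-4/3}/\ell$, then $k\le d$ and the following holds. For every deterministic algorithm that estimates $\xi$ from $t$ products with $A_0+\Delta_\xi$, the expected fraction of wrong signs is at least $0.47$.*

*Proof.* Since $a^{-2}\le d$, we have $t\le c_1d/\ell$, and so $k\le d$ for small $c_1$. We may assume that the queries are orthonormal. Let $\Pr_\xi$ be the joint law of the products and the vectors $y_m$, and let $\xi^e$ denote $\xi$ with the sign $\xi_e$ reversed. The expected fraction of wrong signs is at least $(1-\delta)/2$, where $\delta$ is the average over $\xi$ and $e$ of the total variation distance between $\Pr_\xi$ and $\Pr_{\xi^e}$.

For at least $99\%$ of the pairs $(\xi,e)$, we have $\Delta_{\xi^e}-\Delta_\xi=B$ with $B=\pm2aB_e$. Fix such a pair. Let $\mathcal I$ be the minimum of $\|X'\|_F^2+\frac d2\|\Gamma'\|_F^2$ over all $X'$ and symmetric $\Gamma'$ satisfying

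$$X'^TV=0,\qquad X'U+\Gamma'V=BV. \tag{4.6}$$

This system is always consistent, as $(0,B)$ solves it. We claim that, for every $h>0$,

$$\operatorname{TV}({\Pr}_\xi,{\Pr}_{\xi^e})\le{\Pr}_\xi(\mathcal I>h)+\sqrt h/2. \tag{4.7}$$

Indeed, $(X,\Gamma)$ is a standard Gaussian vector for the norm just introduced. Subtract the known terms $\Delta_\xi v_m$ from the products, and orthonormalize the observed scalar functionals in their order of appearance. Dependent functionals can be dropped because (4.6) is consistent. Given the past, each resulting observation is $\mathcal N(0,1)$ under $\Pr_\xi$ and $\mathcal N(\alpha_l,1)$ under $\Pr_{\xi^e}$. Here $\alpha_l$ is determined by the past, and $\sum_l\alpha_l^2=\mathcal I$.

Consider a third law, in which the shifts are switched off as soon as their sum of squares would exceed $h$. It agrees with $\Pr_{\xi^e}$ on $\{\mathcal I\le h\}$. Its Kullback–Leibler divergence from $\Pr_\xi$ is at most $h/2$. Pinsker's inequality now gives (4.7).

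To bound $\mathcal I$, put $\Pi=VV^T$, $R=(I+dU^TU)^{-1}$, and $W=(I-\Pi)BV$. A solution of (4.6) is

$$X'=dWRU^T,\qquad\Gamma'=\Pi B\Pi+WRV^T+VRW^T .$$

Its squared norm is $d\operatorname{tr}WRW^T+\frac d2\|\Pi B\Pi\|_F^2$. For $e=(i,j)$, this gives

$$\mathcal I\le4a^2d\Big[(VRV^T)_{ii}+(VRV^T)_{jj}+\tfrac12(\Pi_{ii}+\Pi_{jj})^2\Big].$$

For fixed $\xi$, the algorithm is an adaptive algorithm for $A_0$, so (4.3) holds with probability at least $0.99$. Every index belongs to at most a fraction $8/d$ of the pairs in $\mathcal P$, and $\operatorname{tr}\Pi=t$. When (4.3) holds, Markov's inequality shows that, for at least $98\%$ of the pairs $e$,

$$\mathcal I\le Ca^2\big((t^3\ell^3/d)^{1/2}+t^2/d\big)\le C'c_1^{3/2}.$$

For small $c_1$, this is at most $h=4\cdot10^{-4}$. By (4.7), $\delta\le0.01+0.01+0.02+0.01=0.05$. □

**Theorem 4.1.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $s\ge2$, $0<\varepsilon\le\varepsilon_0$, $s/\varepsilon\le n$, and $1\le\Lambda\le n$, and consider the band pattern $S_i=\{j\ge1:\ i-s<j\le i\}$. Suppose that a randomized algorithm uses at most $t_0$ products and, for every $A$ with $I\preceq A\preceq3nI$ and $\mathcal L\le\Lambda$, returns with probability at least $2/3$ an admissible $H$ such that*

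$$n\log\beta(HAH^T)\le\mathcal L+\varepsilon(\Lambda+1). \tag{4.8}$$

*Then*

$$t_0\ge c\,\frac{s/\varepsilon+(s/\varepsilon)^{2/3}\Lambda^{1/3}}{\log n}.$$

*Proof.* Put

$$d=\lceil\max\{\Lambda,s/\varepsilon\}\rceil,\qquad a^2=C_2\varepsilon/s,\qquad\theta=c_0(\Lambda/d)^{1/2},\qquad t=\lfloor c_1d^{1/3}a^{-4/3}/\ell\rfloor .$$

Here $c_0=1/2000$, the constant $C_2\ge1$ is chosen large, and then $\varepsilon_0$ is chosen small. In particular, $d\ge2/\varepsilon_0$ is large, $sa^2\le1$, $b\le1$, and $t\ge1$. It suffices to show that $t_0\le t$ leads to a contradiction.

Consider the matrix

$$A=\operatorname{diag}(I_d+\theta P,\ I_{n-d}),\qquad P=A_0+\Delta_\xi+4I_d .$$

A product with $A$ can be simulated by one product with $A_0+\Delta_\xi$. The leading block of $A$ equals $\gamma I+\theta(\Delta_\xi+\Xi)$, where $1\le\gamma\le2$ and $\Xi=A_0-\mathbb EA_0$. The entries in any one column of $\Xi$ are uncorrelated. For large $d$, we have $k\ell^2\ge t\ell^3\ge s/\varepsilon$. By (4.1), the variance of each entry of $\Xi$ is therefore at most

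$$2\sum_j\sigma_j^2+2/d\le\nu,\qquad\nu=6\varepsilon/s .$$

We check that $A$ usually belongs to the class in the theorem. On $\Omega$, we have $P\succeq0$, so $A\succeq I$ and

$$\mathcal L\le\mathcal D(I)\le\min\big\{\theta(\operatorname{tr}X\Sigma X^T+7d),\ \theta^2\|P\|_F^2/2\big\}.$$

If $\Lambda\ge s/\varepsilon$, the first expression has mean at most $9\theta d\le18c_0\Lambda$. Otherwise, $d\nu\le12$, and the second has mean at most $\theta^2(49d+d^2\nu)/2\le31c_0^2\Lambda$. Thus, $A\succeq I$ and $\mathcal D(I)\le\Lambda$ with probability at least $0.98$. In that case $\varphi(\|A\|)\le n$, whence $\|A\|\le3n$.

We can now fix the random seed of the algorithm so that the event $\mathcal S$ on which $A\succeq I$ and (4.8) both hold has probability at least $0.65$. Estimate $\xi_{(i,j)}$ by $-\operatorname{sign}h_{ij}$, breaking ties arbitrarily.

For $2\le i\le d$, let $J=S_i\setminus\{i\}$, write $\Delta=\Delta_\xi$, and define the row vector

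$$r_i=\theta^{-1}\widetilde g_i(J)^T+\gamma^{-1}\Delta_{iJ}.$$

The local equations $\widetilde g_i(J)^TA_{JJ}=-A_{iJ}$ imply that

$$r_iA_{JJ}=-\Xi_{iJ}+(\theta/\gamma)\Delta_{iJ}(\Delta+\Xi)_{JJ}.$$

On $\mathcal S$, we have $\|A_{JJ}^{-1}\|\le1$. Since $\|\Delta_{iJ}\|^2\le sa^2\le1$ and $\Delta$ is independent of $\Xi$,

$$\mathbb E\big[\mathbf 1_{\mathcal S}\|r_i\|^2\big]\le3s(a^2b^2+2\nu). \tag{4.9}$$

If the block of $(i,j)$ is retained in $\Delta$ and the estimated sign is wrong, then $|\theta^{-1}\widetilde h_i(j)+\gamma^{-1}\Delta_{ij}|\ge a/2$. Consequently, every wrong sign on $\mathcal S$ falls into one of four classes.

(i) The block of $(i,j)$ was replaced by zero. The expected fraction of such pairs is at most $0.01$.

(ii) $|r_i(j)|\ge a/4$. By (4.9), the expected fraction is at most $C(b^2+1/C_2)$.

(iii) $A_{ii}>3$. This requires $\Xi_{ii}>1$, so the expected fraction is at most $8\nu$.

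(iv) $A_{ii}\le3$ and $|\widetilde h_i(j)-\widetilde g_i(j)|\ge\theta a/4$. Let $x_i$ be the quotient under the logarithm in (2.3). Since $\|\widetilde g_i\|^2_{A_{[i]}}\le A_{ii}$ and $A\succeq I$, we have $\|\widetilde h_i-\widetilde g_i\|^2\le3x_i$. The number of such pairs in row $i$ is thus at most

$$\min\{s,\,48x_i(\theta a)^{-2}\}\le96(\theta a)^{-2}\log(1+x_i).$$

By (2.3) and (4.8), their total number is at most $192\varepsilon\Lambda(\theta a)^{-2}=192\,sd/(c_0^2C_2)$.

For large $C_2$ and small $\varepsilon_0$, each class has expected fraction at most $0.01$. The expected fraction of wrong signs is then at most $0.35+0.04$, which contradicts Lemma 4.3. □

**Remark 4.1.** For $\mathcal L\le\Lambda$, condition (1.1) implies (4.8). Moreover, for $\kappa=3n$, the last term in (1.2) is absorbed by the first. Thus, in the range of Theorem 4.1, the worst-case number of products needed to attain (1.1) is $s/\varepsilon+(s/\varepsilon)^{2/3}\Lambda^{1/3}$, up to powers of $\log n$.

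## 5. Conclusions and final remarks

We have shown that the local problems defining an FSAI preconditioner can be solved from a small common set of matrix-vector products. For every SPD matrix with known spectral bounds and every prescribed pattern, Kaporin's iteration bound is preserved up to a factor $1+\varepsilon$ and a small additive term. The order of the matrix enters the number of products only through $\mathcal L$ and logarithms, and the ratio of the spectral bounds only through an iterated logarithm. For band patterns, the dependence on $s$, $\varepsilon$, and $\mathcal L$ is optimal up to logarithmic factors in the range of Theorem 4.1.

The guarantee concerns Kaporin's functional and makes no claim about matching the spectral condition number of $GAG^T$. The logarithmic factors have not been optimized, and the necessity of the term involving $\log\log\kappa$ has not been proved. Besides the products, the algorithm uses dense linear algebra and $O(\log^2n)$ semidefinite programs of polynomial size. It remains open whether the same number of products can be achieved with auxiliary work nearly linear in $n$ per product.
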